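# Optimal Error Exponents for the Naive Solution to the One-Class Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muñoz and Moguerza estimate a minimum volume set of prescribed probability by cutting a sparsity measure at a sample quantile, and state that the estimate is consistent. We determine how fast the probability of an error larger than a fixed $\delta$ can decay. For every density that has a level set of the prescribed probability, we identify a positive exponent $I(\delta)$ that no estimator consistent for all such densities can exceed. Under the usual conditions on the smoothing parameter, it is attained, for all $\delta$ but at most one, by the naive algorithm with a histogram measure, and by kernel and nearest neighbour versions with a smoothed threshold. For uniformly continuous densities with a nondegenerate level, and errors measured by volume, $I(\delta)$ is asymptotic to an explicit multiple of $\delta^3$ as $\delta\to0$. In this case the unmodified nearest neighbour algorithm attains the same constant, although it need not be optimal for large $\delta$.

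## 1 Introduction

Outlier detection, clustering and prediction often call for the smallest region that carries a given probability. Muñoz and Moguerza [14] estimate this region with a naive algorithm. The sample is ranked by a sparsity measure, such as the distance $d_k$ to the $k$-th nearest neighbour, and the ranking is cut at a sample quantile. Their Theorem 1 states that, under unspecified regularity conditions, the resulting set converges to the true one. It gives no speed of convergence and does not distinguish between measures.

Much is now known about the typical size of the error. Scott and Nowak [18] give finite sample bounds and universally consistent rules, and Zhao and Saligrama [19] prove the consistency of nearest neighbour ranks. For kernel methods there are exact rates [4,5], a central limit theorem at a fixed level [13], and rates with polynomially small failure probability [8]. Minimax rates are studied in [16,15].

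These works do not determine the probability of an error of fixed size. The closest results of that kind concern the $L_1$ error of density estimates, for which exponential bounds [6], exact exponents [12,3,10] and efficiency in the sense of Bahadur [9] are known. Applied to plug-in sets through inequality (3) below, they give an exponent of order $\delta^4$ at a nondegenerate level, whereas the true order is $\delta^3$. Nor do they control a threshold computed from the same points that define the ranking.

Let $f$ be a density on $\mathbb R^d$ and $0<\nu<1$, and suppose that $S=\{f\ge\alpha\}$ has probability $\nu$. For an estimate $R_n$ and a fixed $\delta>0$, we study
$$\frac1n\log\Pr\big(d_\mu(R_n,S)>\delta\big),\qquad d_\mu(A,B)=\mu(A\Delta B),$$
where $\mu$ may be Lebesgue measure or any finite absolutely continuous measure. There are two main results.

* Theorem 1 gives the best exponent $I(\delta)$ available to estimators that are consistent for all such densities, and three estimators that attain it for all $\delta$ but at most one. No smoothness, margin or tail condition is placed on $f$.
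* Theorem 2 treats the algorithm of [14] with the measure $d_k$, unmodified, for any $k\to\infty$ with $k/n\to0$. Suppose that $\mu$ is Lebesgue measure, $f$ is uniformly continuous, and the volume of $\{f\ge s\}$ has derivative $-\kappa<0$ at $s=\alpha$. Then both $I(\delta)$ and the exponent of this algorithm are asymptotic to $\delta^3/(24\alpha\kappa^2)$ as $\delta\to0$.

These results do not improve the minimax rates, which concern errors shrinking with $n$. Corollary 1 and Remark 1 show how the two kinds of optimality can be combined.

Section 2 derives the optimal exponent. Section 3 is devoted to the unmodified nearest neighbour algorithm. Section 4 gives two examples that mark the limits of the results, and Section 5 sums up.

## 2 Optimal One-Class Algorithms

We write $|A|$ for volume, $P$ for the law with density $f$, and $Q,Q',\dots$ for the laws with densities $q,q',\dots$ The iid sample $s_n=(x_1,\dots,x_n)$ from $f$ has empirical measure $P_n$. Estimators are assumed measurable. All we require of $\mu$ is that $\mu(A)\to0$ uniformly as $|A|\to0$. Such a measure is absolutely continuous and finite on sets of finite volume.

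**Definition 1. Level Sets and Admissible Densities.** *A set $A$ is a **level set** of a density $q$, with level $t>0$, if $q\ge t$ a.e. on $A$ and $q\le t$ a.e. outside $A$. It is a **$\nu$-set** if also $Q(A)=\nu$. The density $q$ is **admissible** if $Q(q\ge t)=\nu$ for some $t$.*

The $\nu$-sets are the minimum volume sets of probability $\nu$. An admissible density has only one, up to null sets. Since Lebesgue measure has no atoms, every level set contains, or is contained in, a $\nu$-set. Throughout, $f$ is admissible, with $\nu$-set $S=\{f\ge\alpha\}$.

**Definition 2. The Optimal Exponent.** *Let $\Phi(a,b)=a\log(a/b)-a+b$, with $\Phi(0,b)=b$ and $\Phi(a,0)=\infty$ for $a>0$. For integrable $q\ge0$ put $D(q)=\int\Phi(q,f)$, and let $\mathcal D_c$ be the set of densities with $D(q)\le c$. Define*
$$I(\delta)=\inf\{D(q):\ q\text{ is a density having a }\nu\text{-set }A\text{ with }d_\mu(A,S)>\delta\}$$
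*and $\delta^*=\sup\{\delta>0:I(\delta)<\infty\}$, with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.*

For a density $q$, $D(q)$ is the Kullback–Leibler divergence from $f$. If $\int q=\lambda$, then $D(q/\lambda)=(D(q)+\lambda-1)/\lambda-\log\lambda$. Thus normalization changes a bounded $D(q)$ by $o(1)$ when $\lambda\to1$.

In [14], $M$ is called a sparsity measure if $f(x)<f(y)$ implies $\Pr(M(x,s_n)>M(y,s_n))\to1$. The algorithm is the following.

> **Naive One-Class Algorithm**
>
> (1) Put $g(x)=M(x,s_n)$.
>
> (2) Let $\rho^*$ be the $\lceil\nu n\rceil$-th smallest of $g(x_1),\dots,g(x_n)$.
>
> (3) Return $R_n=\{x:g(x)\le\rho^*\}$.

*Example 1 (histogram).* Enumerate the cubes $C_1,C_2,\dots$ of a grid of mesh $h_n$, where $h_n\to0$ and $nh_n^d\to\infty$. Run the naive algorithm with $M(x,s_n)=-nP_n(C_j)-2^{-j}$ for $x\in C_j$. The second term only breaks ties.

*Example 2 (Parzen window).* Let $K$ be any probability density and $\hat f_h(x)=(nh^d)^{-1}\sum_iK((x-x_i)/h)$. The bandwidth may depend on the data, within a deterministic range $[a_n,b_n]$ with $na_n^d\to\infty$ and $b_n\to0$. Let $R_n$ be a $\nu$-set of $\hat f_h$. This is the plug-in region of [7,4].

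*Example 3 (nearest neighbours with a smoothed count).* Let $k\to\infty$ and $k/n\to0$. Let $N_\rho(x)$ be the number of sample points in the closed ball $B(x,\rho)$, and put $R(\rho)=\{d_k\le\rho\}=\{N_\rho\ge k\}$. The naive algorithm increases $\rho$ until $P_n(R(\rho))$ reaches $\nu$. Replace this count by
$$F_n(\rho)=\frac1n\sum_{i=1}^n\frac{|R(\rho)\cap B(x_i,\rho)|}{|B(x_i,\rho)|},$$
and return $R(\rho)$ at the smallest root of $F_n(\rho)=\nu$. For $2\le k\le n$ this root exists almost surely, because $F_n$ is continuous by dominated convergence, vanishes near $0$ and tends to $1$.

We shall use the standard entropy inequality
$$Q(A)\log\frac1{P(A)}\le D(q)+\log2. \tag{1}$$
It shows that $Q(A)\to0$ uniformly over $\mathcal D_c$ as $P(A)\to0$, and hence as $|A|\to0$.

**Proposition 1. Properties of the Exponent.**

1. *For each $c\ge0$ there are $0<t_0<t_1$ and $\varepsilon_0>0$ such that every density $p$ within $L_1$ distance $\varepsilon_0$ of $\mathcal D_c$ satisfies*
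$$\int_{\{p\le t_0\}}p<\frac{1-\nu}2,\qquad \int_Ap<\frac\nu2\ \text{ whenever }|A|\le1/t_1. \tag{2}$$
*Hence level sets of $p$ with mass in $[\nu/2,(1+\nu)/2]$ have their levels in $[t_0,t_1]$.*
2. *$I(\delta)>0$ for every $\delta>0$.*
3. *$I$ is continuous on $(0,\delta^*)$.*

*Proof.* 1. If $\|p-q\|_1\le\varepsilon_0$ with $q\in\mathcal D_c$, the first integral is at most $t_0|B|+Q(B^c)+\varepsilon_0$ for every ball $B$. By (1), it suffices to take $B$ large and then $t_0,\varepsilon_0$ small. The second bound also follows from (1). For the last assertion, a level set with level $t$ has volume at most $1/t$, and $p\le t$ on its complement.

2. Let $A$ be a $\nu$-set of $q$ with level $t$, and let $\varepsilon=\|q-f\|_1$ be small, so that $t\ge t_0$. From $Q(A)-t|A|\ge Q(S)-t|S|$ we get $|A|-|S|\le\varepsilon/t_0$. Therefore
$$\int_{A\Delta S}|f-\alpha|=\nu-P(A)+\alpha(|A|-|S|)\le(1+\alpha/t_0)\,\varepsilon. \tag{3}$$
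Since $|\{\alpha-s<f<\alpha\}|\to0$ as $s\to0$, this gives $|A\setminus S|\to0$ as $\varepsilon\to0$. Also $\alpha|S\setminus A|\le P(S\setminus A)\le\alpha|A\setminus S|+\varepsilon$. So $|A\Delta S|\to0$, and Pinsker's inequality gives the claim.

3. Fix $\delta<\delta^*$ and a density $q_1$ with $D(q_1)<\infty$ that has a $\nu$-set $A_1$ with $\delta_1=d_\mu(A_1,S)>\delta$. Given a small $\theta>0$, take $\delta'<\delta$ with $(1-\theta)\delta'+\theta\delta_1>\delta$. Take $q_0$ with $D(q_0)\le I(\delta')+\theta$ and a $\nu$-set $A_0$ with $\delta_0=d_\mu(A_0,S)>\delta'$. Call the two levels $\tau_0,\tau_1$.

By Lyapunov's convexity theorem, some set $E$ carries exactly the fraction $\theta$ of the integral of each of
$$q_i,\quad q_i1_{A_i},\quad q_i\log(q_i/f),\quad 1_{A_i\Delta S}\,d\mu/dx\qquad(i=0,1).$$
Put $\lambda=(1-\theta)/\tau_0+\theta/\tau_1$. Let $q=q_1/(\lambda\tau_1)$ on $E$ and $q=q_0/(\lambda\tau_0)$ elsewhere. Then $q$ is a density, and $A=(A_1\cap E)\cup(A_0\setminus E)$ is a $\nu$-set of $q$ with level $1/\lambda$. Moreover $d_\mu(A,S)=(1-\theta)\delta_0+\theta\delta_1>\delta$. With $w=\theta/(\lambda\tau_1)$,
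$$D(q)=(1-w)\big[D(q_0)-\log(\lambda\tau_0)\big]+w\big[D(q_1)-\log(\lambda\tau_1)\big].$$
By part 1, $\tau_0$ stays in a compact subset of $(0,\infty)$, so $D(q)\le D(q_0)+O(\theta)$. Hence $I(\delta+)\le I(\delta-)+O(\theta)$. As $I$ is nondecreasing, letting $\theta\to0$ completes the proof. □

The next result rests on the method of types with $o(n)$ cells, as in [3].

**Proposition 2. Approximation of the Density Estimate.** *Let $c>0$, and let $\hat f_h$ be the kernel estimate of Example 2 or the histogram density on the grid of Example 1. There are events $E_n$ with $\Pr(E_n^c)\le e^{-nc+o(n)}$ and numbers $\varepsilon_n\to0$ with the following property. On $E_n$, for every permitted $h$, some $q\in\mathcal D_{c+\varepsilon_n}$ satisfies $\|\hat f_h-q\|_1\le\varepsilon_n$.*

*Proof.* For the kernel estimate choose $\ell_n=o(a_n)$ with $n\ell_n^d\to\infty$. For the histogram use its own grid, so that $\ell_n=h_n$. Take boxes $G_n$, made of $m=o(n)$ cubes of side $\ell_n$, which eventually contain every ball. These cubes and $G_n^c$ form a partition. Put $q_n=fP_n(C)/P(C)$ on each cell $C$ with $P(C)>0$, and $q_n=0$ on the others. Let $E_n=\{D(q_n)\le c\}$. There are $\binom{n+m}{m}=e^{o(n)}$ vectors of cell counts, and each has probability at most $e^{-nD(q_n)}$. This bounds $\Pr(E_n^c)$.

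All estimates below are uniform on $E_n$ and in $h$. Write $\hat f_h=TP_n$, where the Markov kernel $T$ is convolution or averaging over cubes. The laws $P_n$ and $Q_n$ agree on cells, and $P_n(G_n^c)=o(1)$ by (1). Hence
$$\|\hat f_h-Tq_n\|_1\le2P_n(G_n^c)+\sup_{x,x'\text{ in one cube}}\|T(x,\cdot)-T(x',\cdot)\|_1=o(1),$$
by continuity of translations in $L_1$. Also $\|Tf-f\|_1\le\eta_n$ for some $\eta_n\to0$.

Put $r=Tq_n/Tf$, with $r=1$ where $Tf=0$. The data processing inequality gives $\int\Phi(r,1)\,Tf\le c$. Choose $L\to\infty$ with $L^2\eta_n\to0$, and let $q=f\min(r,L)$. We have $\Phi(\min(r,L),1)\le\min(\Phi(r,1),L^2)$, and $\Phi(r,1)\ge r(\log L-1)$ for $r>L$. Consequently
$$D(q)\le c+L^2\eta_n,\qquad\|q-Tq_n\|_1\le L\eta_n+\frac c{\log L-1}.$$
It remains to normalize $q$. □

Close densities may have distant $\nu$-sets, because the densities may be flat at the level. So $q$ has to be adjusted to the estimated set.

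**Proposition 3. Approximation of the Set.** *Let $p_n,q_n$ be any densities with $D(q_n)\le c+o(1)$ and $\|p_n-q_n\|_1\to0$. Let $A_n$ be a level set of $p_n$ whose mass under $p_n$ tends to $\nu$. Then there are densities $q_n'$ with $D(q_n')\le c+o(1)$, and $\nu$-sets $A_n'$ of $q_n'$, such that $|A_n\Delta A_n'|\to0$.*

*Proof.* Drop the index and put $\varepsilon=\|p-q\|_1$. By Proposition 1 with $c+1$, the level $t$ of $A$ lies in $[t_0,t_1]$. Choose $\sigma\to0$ with $\varepsilon\log(1/\sigma)\to0$, and let
$$G=(A\cap\{f\ge\sigma\})\cup\{f>1/\sigma\}.$$
Then $|G\setminus A|\le\sigma$, and $t_0|A\setminus G|\le\varepsilon+Q(f<\sigma)\to0$ by (1). Define $u=\max(q,t)$ on $G$ and $u=\min(q,t)$ elsewhere.

On $A\Delta G$ this moves $q$ towards $f$ without passing it, so $\Phi(u,f)\le\Phi(q,f)$. Elsewhere $|u-q|\le|p-q|$. There we raise $q$ only where $f\ge\sigma$, and lower it only where $f\le1/\sigma$. Since $\partial_a\Phi(a,f)=\log(a/f)$,
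$$D(u)\le D(q)+\varepsilon\big(\log(1/\sigma)+O(1)\big),\qquad\|u-q\|_1\le\varepsilon+t_1\sigma+Q(f<\sigma).$$
Let $q'=u/\int u$. Then $G$ is a level set of $q'$, and $Q'(G)\to\nu$ by (1). Take a $\nu$-set $A'$ of $q'$ nested with $G$. Both have levels at least $t_0$, so $|A'\Delta G|\le|Q'(G)-\nu|/t_0\to0$. □

We can now state the first main result. Its first part uses Bahadur's change of measure argument [1].

**Theorem 1.** *Let $f$ be admissible.*

1. *Suppose that, under every admissible density, an estimator $R_n$ $d_\mu$-converges in probability to the $\nu$-set. Then for every $\delta>0$,*
$$\liminf_{n\to\infty}\frac1n\log\Pr\big(d_\mu(R_n,S)>\delta\big)\ge-I(\delta).$$
*If $f$ is continuous, it is enough to assume convergence under compactly supported $C^\infty$ densities whose $\nu$-set has a noncritical level.*
2. *The estimators of Examples 1, 2 and 3 satisfy, for every positive $\delta\ne\delta^*$,*
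$$\lim_{n\to\infty}\frac1n\log\Pr\big(d_\mu(R_n,S)>\delta\big)=-I(\delta)<0. \tag{4}$$
*In particular, $d_\mu(R_n,S)\to0$ almost surely.*

*Proof.* 1. Let $A$ be a $\nu$-set of $q$, with $D(q)<\infty$ and $d_\mu(A,S)>\delta$. For $\nu'<\nu$, take a $\nu'$-set $A'\subset A$ of $q$. Obtain $q'$ by multiplying $q$ by $\nu/\nu'$ on $A'$ and by $(1-\nu)/(1-\nu')$ elsewhere. There are $0<s_-<s_+$ with $q'\ge s_+$ on $A'$ and $q'\le s_-$ elsewhere. So $q'$ is admissible, with $\nu$-set $A'$. As $\nu'\uparrow\nu$, we have $D(q')\to D(q)$ and $|A\setminus A'|\to0$.

For $\nu'$ close to $\nu$, the event $\{d_\mu(R_n,S)>\delta\}$ therefore has probability tending to one under $q'$. Inequality (1) for the product measures shows that the lower limit is at least $-D(q')$. Let $\nu'\uparrow\nu$ and optimize over $q$.

Now let $f$ be continuous. Truncate $q'$ in height, restrict it to compact subsets of $\{f>0\}$, and mollify. This gives compactly supported smooth $u_j\ge0$ with $u_j\to q'$ in $L_1$ and $D(u_j)\to D(q')$, by dominated convergence. By Sard's theorem some $s\in(s_-,s_+)$ is a regular value of every $u_j$. Clearly $|\{u_j\ge s\}\Delta A'|\to0$.

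Take smooth $\psi_+,\psi_-$ with values in $[0,1]$, supported in $(s,\infty)$ and $[0,s)$, and equal to one on $[s_+,\infty)$ and $[0,s_-]$ respectively. Choose $\theta_j^\pm$ so that
$$u_j\big(1+\theta_j^+\psi_+(u_j)+\theta_j^-\psi_-(u_j)\big)$$
has mass $\nu$ on $\{u_j\ge s\}$ and $1-\nu$ elsewhere. Then $\theta_j^\pm\to0$, because $\int u_j\psi_+(u_j)\to\nu$ and $\int u_j\psi_-(u_j)\to1-\nu$. For large $j$ this is a smooth density with $\nu$-set $\{u_j\ge s\}$ and noncritical level $s$. Its divergence tends to $D(q')$, so it can replace $q'$ above.

2. Fix $0<\delta'<\delta$ and $0<c<I(\delta')$. We check that on $E_n$, for large $n$, the set $R_n$ is a level set of a permitted $\hat f_h$, with mass $\nu+o(1)$. In Example 2 this is the definition. In Example 1 the mass exceeds $\nu$ by at most the mass of one cube, which is $o(1)$ by Proposition 2 and (1).

For Example 3, let $K$ be uniform on the unit ball. Then $R(\rho)$ is a level set of $\hat f_\rho$, with level $t(\rho)=k/(n|B(0,\rho)|)$ and mass $F_n(\rho)$. Take $t_0,t_1$ from Proposition 1 for $c+1$. Define $a_n,b_n$ by $t(a_n)=3^dt_1$ and $t(b_n)=t_0$, and apply Proposition 2 on $[a_n,3b_n]$. Since $d_k$ is 1-Lipschitz,
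$$F_n(\rho)\le P_n(R(2\rho))\le\int_{R(3\rho)}\hat f_\rho. \tag{5}$$
As $|R(3a_n)|\le1/t_1$, (2) and (5) give, on $E_n$,
$$P_n(R(2a_n))<\nu/2,\qquad F_n(b_n)>\nu. \tag{6}$$
Thus $F_n<\nu$ on $(0,a_n]$, and the smallest root lies in $[a_n,b_n]$.

Propositions 2 and 3 now apply to any sequence of samples in $E_n$. So, uniformly on $E_n$, the set $R_n$ differs by volume $o(1)$ from a $\nu$-set of a density with divergence less than $I(\delta')$. Hence $d_\mu(R_n,S)\le\delta'+o(1)$ on $E_n$, and the upper limit in (4) is at most $-c$. Let $c\uparrow I(\delta')$ and $\delta'\uparrow\delta$, and use Proposition 1. This upper bound holds at every admissible density, so part 1 applies and gives the lower limit. □

The conclusion cannot hold for an arbitrary sparsity measure (Section 4.1). It does hold after a simple safeguard.

**Corollary 1.** *Let $f$ be admissible, and let $R_n'$ be any estimator, for instance the naive algorithm with any sparsity measure. Let $R_n$ be as in Theorem 1(2), and let $\eta_n\downarrow0$. Put $\tilde R_n=R_n'$ if $d_\mu(R_n',R_n)\le\eta_n$, and $\tilde R_n=R_n$ otherwise. Then $\tilde R_n$ satisfies (4) for $\delta\neq\delta^*$. Moreover $d_\mu(\tilde R_n,S)\le d_\mu(R_n',S)$ whenever $d_\mu(R_n,S)\le\eta_n/2$.*

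*Proof.* The first claim follows from $d_\mu(\tilde R_n,R_n)\le\eta_n$ and Proposition 1(3). The second is the triangle inequality. □

*Remark 1.* Let $\mu$ be Lebesgue measure, and suppose that $|\{|f-\alpha|\le s\}|=O(s^\gamma)$ for some $\gamma>0$. Use Example 2 with a deterministic bandwidth for which $\mathrm E\|\hat f_h-f\|_1$ decays polynomially, and take $\eta_n=1/\log n$. By (3), $|R_n\Delta S|=O(\|\hat f_h-f\|_1^{\gamma/(1+\gamma)})$ when this norm is small. By the bounded differences inequality, $\Pr(|R_n\Delta S|>\eta_n/2)$ then decays faster than any power of $n$. So the safeguard preserves every rate of convergence in probability that $R_n'$ has.

## 3 The Naive Algorithm with Nearest Neighbour Distances

We now keep the original threshold and take $g=d_k$. As in step (1), a sample point counts among its own neighbours. The new difficulty is overfitting. The cheapest way to cause an error is to make the counts $N_\rho$ nearly equal to $k$ on a whole region. There $R(\rho)$ depends on the exact positions of the points, and $P_n(R(\rho))$ might differ from $P(R(\rho))$.

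**Definition 3. Regular Densities.** *An admissible density $f$ has **no plateau at the cut** if $|\{f=s\}|=0$ whenever $P(f>s)\le\nu\le P(f\ge s)$. It is **regular** if it is uniformly continuous and $s\mapsto|\{f\ge s\}|$ has a derivative $-\kappa<0$ at $\alpha$.*

A regular density has no plateau at the cut. A uniformly continuous $C^1$ density with noncritical level $\alpha$ is regular. In that case $\kappa$ is the surface integral of $1/\|\nabla f\|$ over $\{f=\alpha\}$.

Fix a compact interval $J\subset(0,\infty)$. For $t\in J$ and $b\ge0$, let
$$\Psi_t(b)=\max_{|u|\le1}\{ut-b(e^u-1)\}.$$
This function is convex in $b$ and equals $\Phi(t,b)$ on $[t/e,et]$. It follows that $\Psi_t(b)\ge s^2(1+b)/C$ when $|b-t|\ge s$ and $0<s\le1$, with $C$ depending only on $J$.

**Definition 4. Brackets.** *For sets $A^-\subset A^+$ and $t\in J$, put $W=(A^+\cap\{f<t\})\cup(\{f\ge t\}\setminus A^-)$. For $0<c\le1$, the triple $(A^-,A^+,t)$ is a **$c$-bracket** if*
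$$P(A^-)-\sqrt c\le\nu\le P(A^+)+\sqrt c,\qquad\int_W\Psi_t(f)\le c+c^2. \tag{7}$$

Note that $A^+\setminus A^-\subset W$, and that $A\Delta\{f\ge t\}\subset W$ whenever $A^-\subset A\subset A^+$. The lower bound on $\Psi_t$ gives
$$\int_{W\cap\{|f-t|\ge s\}}(1+f)\le Cc/s^2,\qquad0<s\le1. \tag{8}$$
To verify (7) we use $\Phi(a,b)\ge ua-b(e^u-1)$. The maximizer in $\Psi_t(b)$ has the sign of $t-b$, so every density $q$ satisfies
$$\int_W\Psi_t(f)\le D(q)+\int_{A^+}(t-q)_++\int_{(A^-)^c}(q-t)_+. \tag{9}$$

**Proposition 4. Sets in Small Brackets.** *Consider any sequence of $c$-brackets with $c\to0$, and sets $A^-\subset A\subset A^+$. Put $\omega=c^{1/3}$.*

1. *If $f$ has no plateau at the cut, then $|A\Delta S|\to0$.*
2. *If $f$ is regular, then $|t-\alpha|\le C\omega$ for small $c$, with $C$ depending only on $f$, $\nu$ and $J$.*
3. *If $f$ is regular and $P(A)=\nu+o(\omega)$, then $|A\Delta S|^3\le(24\alpha\kappa^2+o(1))\,c$.*

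*Proof.* 1. Pass to a subsequence with $t\to t_\infty$. By (8), $|W\setminus\{f=t_\infty\}|\to0$. So outside $\{f=t_\infty\}$ the sets $A^-,A,A^+$ all converge in volume to $\{f>t_\infty\}$. By (7), $P(f>t_\infty)\le\nu\le P(f\ge t_\infty)$. Hence $\{f=t_\infty\}$ is null and the limit is $S$.

2. Choose $s_0\le1$ so that $P(\alpha\le f<\alpha+s)$ and $P(\alpha-s\le f<\alpha)$ are at least $\alpha\kappa s/2$ for $s\le s_0$. Let $s=\min(|t-\alpha|/2,s_0)$. If $t>\alpha$, (7) gives $P(A^+\cap\{f<\alpha+s\})\ge\alpha\kappa s/2-\sqrt c$. If $t<\alpha$, it gives the same bound for $P(\{f\ge\alpha-s\}\setminus A^-)$. In either case the set lies in $W\cap\{|f-t|\ge s\}$. So $\alpha\kappa s/2\le\sqrt c+Cc/s^2$, and $s=O(\omega)$.

3. Part 2 and (8) give $|A\Delta S|=O(\omega)$. Splitting at $|f-\alpha|=L\omega$, for a large fixed $L$, gives
$$\int_{A\Delta S}|f-\alpha|\le O(L\omega^2)+C\omega/L^2.$$
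So this integral is $o(\omega)$. Since $P(A)=\nu+o(\omega)$, both $S\setminus A$ and $A\setminus S$ have volume $z+o(\omega)$, where $z=|A\Delta S|/2$.

Put $y=\kappa(f-\alpha)$ and $\tau=\kappa(t-\alpha)$. The function $\Psi_t(f)1_{\{f\ge t\}}$ is nondecreasing in $y$. It equals $(1+o(1))(y-\tau)_+^2/(2\alpha\kappa^2)$ for $y=O(\omega)$. Also $|\{0\le y<s\}|=s+o(\omega)$ for $s=O(\omega)$. Among subsets of $S$ of given volume, the integral of this function is least on one where $y$ is smallest. The same argument applies to $\Psi_t(f)1_{\{f<t\}}$ on $A\setminus S$. Hence
$$2\alpha\kappa^2c\ge\int_0^z\big[(s-\tau)_+^2+(s+\tau)_+^2\big]\,ds-o(c)\ge\frac{2z^3}3-o(c),$$
by convexity of $s\mapsto s_+^2$. This is the claim. □

The next proposition shows that overfitting on a zone has a cost proportional to the volume of the zone. We shall use it on a zone of volume of order $\delta$, where this cost far exceeds $\delta^3$.

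The proof combines sample compression, in the spirit of [11], with a small ball estimate. For the latter we use the Brascamp–Lieb inequality, following an idea of Ball and Nazarov developed in [17]. Let $\theta_j\in\mathbb R^m$ be unit vectors and $c_j>0$, with $\sum_jc_j\theta_j\theta_j^T\preceq\mathrm{Id}$. For standard Gaussian $\gamma\in\mathbb R^m$ and $\gamma_1\in\mathbb R$, and measurable $F_j\ge0$,
$$\mathrm E\prod_jF_j(\langle\gamma,\theta_j\rangle)^{c_j}\le\prod_j\big(\mathrm EF_j(\gamma_1)\big)^{c_j}. \tag{10}$$
This follows from the geometric form in [2], by completing the sum to the identity and multiplying each function by the Gaussian density.

**Proposition 5. Cost of Overfitting.** *Given $0<f_0\le f_1$ and $\eta>0$, there is $b=b(d,f_0,f_1,\eta)>0$ with the following property. Let $Z$ be a finite union of closed cubes, with $P(Z)<1/2$ and $f_0\le f\le f_1$ in a neighbourhood of $Z$. Let $\rho\to0$ and $k$ be deterministic, with $n\rho^d\to\infty$. Then for large $n$,*
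$$\Pr\big(|P_n(R(\rho)\cap Z)-P(R(\rho)\cap Z)|>\eta|Z|\big)\le e^{-bn|Z|}.$$

*Proof.* Assume $\eta<1$ and put $v=n|Z|$. Dilate the space by $n^{1/d}$. Now $Z$ has volume $v$, the radius is $r=n^{1/d}\rho\to\infty$, and $nP$ has density in $[f_0,f_1]$ within distance $2r$ of $Z$. Write $N(x)$ for the number of points in $B(x,r)$, and let $w=r^{(d-1)/2}$. Constants $C,C_i$ depend only on $d,f_0,f_1,\eta$, and $n$ is large.

*Step 1: the counts are rarely flat.* Fix $H\ge1$ and let $\Omega=\{x\in Z:|N(x)-k|\le Hw\}$. We claim that for some $L$, depending only on $H,d,f_0,f_1,\eta$,
$$\Pr(|\Omega|>\eta v)\le e^{-\lambda},\qquad\lambda=v/L^d. \tag{11}$$
Every translate of $L\mathbb Z^d$ has at most $2\lambda$ points in $Z$. If $|\Omega|>\eta v$, a uniformly random translate has at least $\eta\lambda/2$ points in $\Omega$ with probability at least $\eta/4$. By Fubini's theorem and a union bound over at most $4^\lambda$ subsets, it suffices to prove
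$$\Pr(\Gamma\subset\Omega)\le e^{-3\lambda} \tag{12}$$
for every fixed set $\Gamma\subset Z$ of at least $\eta\lambda/2$ points of a fixed translate.

Cut the lattice lines parallel to the first axis into segments of $\Lambda=\lceil8d/\eta\rceil$ consecutive points. At most $2\lambda/\Lambda$ segments meet $Z$. So the number $m$ of segments with at least $d+1$ points of $\Gamma$ satisfies $m\ge\eta\lambda/(4\Lambda)$.

In the $j$-th such segment pick $d+1$ points $z\in\Gamma$. Let $(a_z)$ be their divided difference coefficients, scaled to unit norm. These annihilate polynomials of degree less than $d$. They also satisfy $|a_z|\ge1/C$, as only finitely many patterns occur. Define
$$\xi_j=\frac1{w\sqrt L}\sum_za_z1_{B(z,r)},\qquad\xi=(\xi_1,\dots,\xi_m).$$
We show that
$$\int\xi_j^2\ge\frac1C,\qquad\sup_x\|\xi(x)\|^2\le\frac C{L^d},\qquad\int\langle u,\xi\rangle^2\le C\|u\|^2\quad(u\in\mathbb R^m). \tag{13}$$

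For the first bound, let $z$ be the rightmost of the chosen points. The set $B(z,r)\setminus B(z-Le_1,r)$ meets none of the other $d$ balls, and has volume at least $Lw^2/C$.

For the second, $\sum a_z=0$, so $\xi_j(x)\ne0$ only if the segment lies within $\Lambda L$ of the sphere $\partial B(x,r)$. At most $C(r/L)^{d-1}$ segments do.

For the third, the vanishing moments show that the Fourier transform of $w\sqrt L\,\langle u,\xi\rangle$ has the form
$$(1-e^{-iL\zeta_1})^d\,U(\zeta)\,\widehat{1_{B(0,r)}}(\zeta).$$
Here $U$ is a trigonometric polynomial with frequencies in the translated lattice. Its coefficient vector has norm at most $C\|u\|$, because the segments are disjoint. So $|U|^2$ is periodic, with integral at most $CL^{-d}\|u\|^2$ over a period cell. The standard Bessel estimate gives $|\widehat{1_{B(0,r)}}(\zeta)|^2\le Cw^2\|\zeta\|^{-d-1}$. The suprema of $\min(1,L\|\zeta\|)^{2d}\|\zeta\|^{-d-1}$ over the period cells sum to at most $CL^{d+1}$. Plancherel's theorem completes (13).

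Put $\varepsilon=C_1HL^{-1/2}$ with $C_1$ large. Then $\|\xi\|\le\varepsilon$. Moreover, on $\{\Gamma\subset\Omega\}$ the sum $\Sigma=\sum_i\xi(x_i)$ has $\|\Sigma\|^2\le\varepsilon^2m$, again because $\sum a_z=0$.

Let $\varphi$ be the characteristic function of $\xi(x_1)$. Since $\Pr(\xi(x_2)=0)\ge1/2$,
$$|\varphi(u)|^2=\mathrm E\cos\langle u,\xi(x_1)-\xi(x_2)\rangle\le1-\tfrac12\mathrm E\big[1-\cos\langle u,\xi(x_1)\rangle\big].$$
Let $y$ run over the finitely many nonzero values of $\xi(x_1)$, with probabilities $p_y$. Writing $e^{-\|\Sigma\|^2/(2\varepsilon^2)}$ as a Gaussian characteristic function, we obtain
$$\Pr(\Gamma\subset\Omega)\le e^{m/2}\,\mathrm Ee^{-\|\Sigma\|^2/(2\varepsilon^2)}\le e^{m/2}\,\mathrm E\exp\Big(-\frac n4\sum_yp_y\big(1-\cos(\langle\gamma,y\rangle/\varepsilon)\big)\Big).$$
By (13), the vectors $y/\|y\|$ and the weights $c_y=np_y\|y\|^2/C_2$ satisfy the hypothesis of (10) for a suitable $C_2$, and $\sum c_y\ge m/C$. Apply (10) with
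$$F_y(s)=\exp\Big(-\frac{C_2\,(1-\cos(\|y\|s/\varepsilon))}{4\|y\|^2}\Big).$$
We have $F_y(s)\le\exp(-\operatorname{dist}(s,T\mathbb Z)^2/(C\varepsilon^2))$, where $T=2\pi\varepsilon/\|y\|\ge2\pi$. Integrating period by period gives $\mathrm EF_y(\gamma_1)\le C\varepsilon$. Thus, for large $L$,
$$\Pr(\Gamma\subset\Omega)\le e^{m/2}(C\varepsilon)^{m/C}.$$
Since $m\ge\lambda/C$, and $\varepsilon\to0$ as $L\to\infty$, this proves (12) and (11).

*Step 2: compression.* Partition the space into cubes $\Delta$ of side $L_0$, with counts $n_\Delta$. Let $\beta=\lceil f_1L_0^d\rceil$ and $m_\Delta=\min(n_\Delta,\beta)$. In each nonempty cube, order the points by their index in the sample. Give weight $m_\Delta$ to the first point and weight $0$ to the next $m_\Delta-1$, which we call hidden. Give weight $1$ to any others. Let $\tilde N(x)$ be the total weight in $B(x,r)$, and put
$$\tilde R^\pm=\{x\in Z:\tilde N(x)\ge k\mp Hw/2\}.$$

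At most $2v/L_0^d$ cubes meet $Z$, and the sums below run over them. Apply Bernstein's inequality to each choice of signs. If $L_0$ is a large constant, this gives
$$\sum_\Delta|n_\Delta-nP(\Delta)|\le\eta v \tag{14}$$
outside an event of probability $e^{-v/C}$. Under (14), at most $2\eta v$ points of these cubes are not hidden.

Condition on the cube of each sample point and on the points that are not hidden. Then $\tilde R^\pm$ are fixed, and the hidden points are independent with laws $P(\cdot\mid\Delta)$. At most $Cv$ of them lie in cubes meeting $Z$. By Hoeffding's inequality and (14),
$$n\,|P_n(\tilde R^\pm)-P(\tilde R^\pm)|\le6\eta v \tag{15}$$
outside a further event of probability $e^{-v/C}$.

Next condition instead on everything except the order of the first $m_\Delta$ points in each cube. This fixes $N$ and $P_n$. For every $x$, $\tilde N(x)$ has conditional mean $N(x)$. Only cubes cut by $\partial B(x,r)$ contribute to its variance, which is therefore at most $Cw^2$. Let $\Omega'=\{x\in Z:|\tilde N(x)-N(x)|>Hw/2\}$. By the inequalities of Chebyshev and Markov, we can fix a constant $H$ such that
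$$(P_n+P)(\Omega')\le\eta\,(P_n+P)(Z) \tag{16}$$
has conditional probability at least $1/2$.

Outside $\Omega'$ we have $\tilde R^-\subset R(\rho)\cap Z\subset\tilde R^+$ and $\tilde R^+\setminus\tilde R^-\subset\Omega$. So (14), (15), (16) and $|\Omega|\le\eta v$ together imply
$$n\,|P_n(R(\rho)\cap Z)-P(R(\rho)\cap Z)|\le(4f_1+7)\eta v.$$
The failure of this inequality is determined by the last conditioning. Its probability is therefore at most twice that of its intersection with (16), and so at most $e^{-v/C}$. Replace $\eta$ by $\eta/(4f_1+7)$. □

**Theorem 2.** *Let $R_n$ be the output of the naive algorithm with $g=d_k$, where $k\to\infty$ and $k/n\to0$. Let $\underline e(\delta)$ and $\overline e(\delta)$ be the lower and upper limits of $-n^{-1}\log\Pr(d_\mu(R_n,S)>\delta)$.*

1. *If $f$ has no plateau at the cut, then $\underline e(\delta)>0$ for every $\delta>0$. In particular, $d_\mu(R_n,S)\to0$ almost surely.*
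2. *If $f$ is regular and $\mu$ is Lebesgue measure, then*
$$\underline e(\delta)\sim\overline e(\delta)\sim I(\delta)\sim\frac{\delta^3}{24\,\alpha\kappa^2}\qquad(\delta\to0).$$

*Proof.* Take $t_0,t_1$ from Proposition 1 for $\mathcal D_2$, and let $J=[2^{-d}t_0,2^dt_1]$. For $0<c\le1$, define $t(\rho)$, $a_n$, $b_n$ and $E_n$ as for Example 3 in the proof of Theorem 1. Let $\ell_n$ and $q_n$ be as in the proof of Proposition 2. We work on $E_n$ with $n$ large.

1. By (5) and (6), $2a_n<\rho^*\le2b_n$, so $t=t(\rho^*)\in J$. Put $\rho^\pm=\rho^*\pm2\sqrt d\,\ell_n$ and $A^\pm=R(\rho^\pm)$. Let $\rho_1<\rho^*\le\rho_2$ be consecutive multiples of $n^{-2}$. Then
$$P_n(R(\rho_1))<\nu\le P_n(R(\rho_2)). \tag{17}$$
A cube of side $\ell_n$ that meets $R(\rho_i)$ lies in $A^+$, and one that meets $A^-$ lies in $R(\rho_i)$. The laws $P_n$ and $Q_n$ agree on these cubes inside $G_n$, and $P_n(G_n^c)=o(1)$. By Pinsker's inequality, $Q_n$ and $P$ differ by at most $\sqrt{c/2}$ on every set. So for $i=1,2$ and $Y=\mathbb R^d$,
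$$P(A^-\cap Y)-\sqrt c\le P_n(R(\rho_i)\cap Y)\le P(A^+\cap Y)+\sqrt c. \tag{18}$$
The same holds when $Y$ is the complement of a fixed finite union of cubes, since the cells meeting its boundary have mass $o(1)$ by (1).

Relations (17) and (18) give the first condition in (7). For the second, let $q$ be given by Proposition 2 for $h=\rho^*$. As $\rho^\pm/\rho^*\to1$, we have $\|\hat f_{\rho^\pm}-q\|_1\to0$ and $t(\rho^\pm)/t\to1$. The last two terms in (9) are therefore $o(1)$. So $(A^-,A^+,t)$ is a $c$-bracket with $A^-\subset R_n\subset A^+$. By Proposition 4(1), if $c$ is small enough then $d_\mu(R_n,S)\le\delta$ on $E_n$. Hence $\underline e(\delta)\ge c$.

2. We first evaluate $I$. If $A$ is a $\nu$-set of $q\in\mathcal D_c$ with level $t$, then (9) and Pinsker's inequality show that $(A,A,t)$ is a $c$-bracket, and $P(A)=\nu+O(\sqrt c)$. Proposition 4(3) gives $I(\delta)\ge(1-o(1))\delta^3/(24\alpha\kappa^2)$.

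Conversely, obtain $q$ by replacing $f$ on $B=\{|f-\alpha|<s\}$ by its mean there, which is $t=\alpha+o(s)$. Choose $G\subset B$ with $t|G|=P(S\cap B)$, overlapping $S$ as little as possible. Then $A=(S\setminus B)\cup G$ is a $\nu$-set of $q$. The sets $G$, $B\cap S$ and $B\setminus S$ all have volume $(\kappa+o(1))s$. Hence
$$|A\Delta S|\sim2\kappa s,\qquad D(q)\sim\int_B\frac{(f-\alpha)^2}{2\alpha}\sim\frac{\kappa s^3}{3\alpha}.$$
This proves the formula for $I$.

A smooth density whose $\nu$-set has a noncritical level has no plateau at the cut. By part 1 and Theorem 1(1), $\overline e(\delta)\le I(\delta)$. It remains to bound $\underline e$ from below.

Fix a large $L$, let $c$ be small, and put $\omega=c^{1/3}$. A uniformly continuous density vanishes at infinity. So there is a finite union of closed cubes $Z$ with
$$\{|f-\alpha|\le L\omega\}\subset Z\subset\{|f-\alpha|\le2L\omega\},\qquad\kappa L\omega\le|Z|\le5\kappa L\omega.$$
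Apply Proposition 5 with $f_0=\alpha/2$, $f_1=2\alpha$ and $\eta=L^{-3}$. Its constant $b$ does not depend on $c$, so $b|Z|>c$ for small $c$. The proposition holds for every sequence of radii, hence uniformly over the $O(n^2)$ multiples of $n^{-2}$ in $[a_n,3b_n]$. Outside an event of probability $e^{-nc+o(n)}$, we thus have
$$|P_n(R(\rho_i)\cap Z)-P(R(\rho_i)\cap Z)|\le5\kappa\omega/L^2,\qquad i=1,2.$$

Proposition 4(2) and (8) give $P((A^+\setminus A^-)\setminus Z)\le C\omega/L^2$. With (18) for $Y=Z^c$, we obtain
$$|P_n(R(\rho_i))-P(R(\rho_i))|\le C\omega/L^2+\sqrt c,$$
where $C$ does not depend on $L$ or $c$. The set $R(\rho_2)\setminus R(\rho_1)$ is covered by $n$ shells of width $n^{-2}$, so its probability tends to zero. By (17),
$$|P(R_n)-\nu|\le C\omega/L^2+2\sqrt c.$$
Let $L\to\infty$ slowly enough as $c\to0$. The right side is then $o(\omega)$. Proposition 4(3) gives $|R_n\Delta S|^3\le(24\alpha\kappa^2+o(1))c$ for large $n$, outside an event of probability $e^{-nc+o(n)}$. Here $o(1)$ refers to $c\to0$ and is uniform over the samples. This is the required bound on $\underline e$. □

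## 4 Examples

### 4.1 An Arbitrary Sparsity Measure

Let $f$ be the standard normal density. Put $M(x,s_n)=-f(x)$ if $x$ is not a sample point, and $M(x_i,s_n)=-1-\|x_i\|$. Two fixed points almost surely lie outside the sample, so $M$ is a sparsity measure. Yet the naive algorithm returns a subset of the sample, and $d_\mu(R_n,S)=\mu(S)$ for every $n$.

So Theorem 1 of [14] needs an additional hypothesis on the values of $M$ at the sample points. This is why our theorems specify the measure, and why Corollary 1 includes a safeguard.

### 4.2 Large Errors of the Unmodified Algorithm

Let $f$ be the symmetric triangular density on $[-1,2]$, let $\nu=1/20$, and let $\mu$ be Lebesgue measure. This density is regular. Every $\nu$-set of a density supported in $[-1,2]$ has length at most $3\nu$. So $\delta^*\le0.3$ and $I(1/2)=\infty$. For the estimators of Theorem 1(2), the probability of an error above $1/2$ decays faster than any exponential.

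Now let $m=\lceil3n/(2k)\rceil$ and $p=1/m$. Take $m$ intervals of length $p/10$ centred at $(j-1/2)p$, $j=1,\dots,m$. Each has probability at least $p/23$. Consider the event that the whole sample falls in these intervals, with counts differing by at most one. A balanced vector of counts is a mode of the uniform multinomial law, and $m=o(n)$. So this event has probability at least $23^{-n}e^{-o(n)}$.

On this event, for large $n$, one interval holds fewer than $k$ points and two hold at least $k$. Thus $d_k(x_i)\ge0.9p$ for all $i$. On the other hand, $d_k(x)\le0.9p$ whenever $x$ lies between consecutive centres and at least $0.15p$ from both. Hence $|R_n|\ge0.7(1-p)$ and $|R_n\Delta S|>1/2$. It follows that
$$\overline e(1/2)\le\log23<\infty=I(1/2).$$
So Theorem 1(2) fails for nearest neighbours if the smoothed count of Example 3 is replaced by the plain one.

## 5 Conclusions

The consistency of the naive One-Class method can be sharpened to an exact and optimal error exponent. For every admissible density, and every tolerance but at most one, this exponent is attained by the histogram measure with the original threshold, and by kernel and nearest neighbour measures with a smoothed threshold. For regular densities and errors measured by volume, the original nearest neighbour algorithm is optimal to first order at small tolerances, for any $k\to\infty$ with $k/n\to0$. It can be strictly worse at large tolerances. We have not determined whether its exponent equals $I(\delta)$ exactly for all sufficiently small $\delta$.
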